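# Identification of the Diffusion Coefficient of a Branching Diffusion with Immigration from the Number of Particles Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stationary, uniformly subcritical branching diffusions with immigration in $\mathbb R^d$, with bounded Lipschitz coefficients, bounded offspring numbers different from one, and uniformly elliptic motion (with smooth diffusion matrix if $d\ge2$). No position is observed. Only the number of living particles is recorded. We prove that the law of this count process determines the law of the family tree of an immigrant.

Suppose further that children are born at their parent's position, and that births are possible everywhere. In dimension one, the counts then determine the drift, the diffusion coefficient, the death rate and the reproduction law up to a change of coordinate, unless the last two are both constant. The same holds in any given dimension under a non-degeneracy condition, which is generic for smooth coefficients. If the motion is reversible with a density bounded above and below, counts at one arbitrary fixed step suffice. For $d=1$ and a known strictly monotone death rate, this gives a consistent non-parametric estimator of $\sigma^2(\cdot)$ on compact classes of such models.

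## Introduction

A *branching diffusion with immigration* (BDI) is a finite population in $\mathbb R^d$ whose members follow independent solutions of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .$$

A particle at $x$ dies at rate $\kappa(x)$ and then has $k$ children with probability $p_k(x)$. Immigrants arrive at rate $c$ and are placed according to a law $\nu$. We write $\eta_t$ for the configuration at time $t$ and $\ell_t=\ell(\eta_t)$ for the number of its particles.

Statistical work on this process has relied on positions. Höpfner, Hoffmann and Löcherbach [12] estimate $\kappa(\cdot)$ from the places where particles die. Brandt [4], Berg [3], and Hammer, Höpfner and Berg [9] estimate $\sigma^2(\cdot)$ from the positions at times $i\Delta$. Such data show where the particles are, but neither their identities nor their pedigree. These authors therefore match the particles of successive configurations, which becomes reliable as $\Delta\to0$. Berg's thesis, our starting point, obtains consistency and a central limit theorem in this way.

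Here we discard the positions as well. *Does the process $(\ell_t)$ still determine the diffusion coefficient?* Two obstacles are evident. If $\kappa$ and all $p_k$ are constant, the motion has no influence on the counts. Moreover, a change of coordinate alters $b$ and $\sigma$ but not the counts. We show that for local branching in dimension one there is no other obstacle.

Inference from population sizes has been studied in finite-dimensional models, for example by Hautphenne and Fackrell [10] and by Baldassarri, Mandjes and Wang [2]. Hladký, Hng and Limbach [11] characterise the graphons that generate the same Poisson branching tree. There the tree itself is given, and the conclusion is equality up to a lumping of types. Assaad [1] recovers a closed manifold from the law of a scalar Gaussian chaos built for that purpose from a self-adjoint heat semigroup. We know of no earlier result that recovers a spatial motion from population sizes.

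Three ingredients come from elsewhere. Commutators are a classical tool in nonlinear realisation theory (Sussmann [17]). The link between Laplace-invariant function algebras and equidistant partitions was developed on spheres by Mendes and Radeschi [15]. Finally, we use Lange's theorem [13] on submetries with discrete fibres.

In the first chapter, we fix the model and collect standard facts.

In the second chapter, we show that the law of the counts determines the law of the pedigree, although a jump of $\ell$ never reveals which particle caused it (Theorem 2.1). This holds both for local branching and for the scattering of offspring used in [3] and [8].

The third chapter contains the main result, for local branching with $p_0<1$ everywhere. If one of two models of equal dimension is non-degenerate, their counts have the same law exactly when they differ by a diffeomorphism and by a redistribution of immigrants among symmetric points (Theorem 3.3). The drift need not be a gradient, and symmetries are allowed. In dimension one, non-degeneracy only means that some rate $\kappa p_k$ is not constant. Examples show that the theorem fails without branching and with scattered offspring.

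In the last chapter, we assume local branching and a reversible motion whose reversing density is bounded above and below. Counts at any fixed step $\Delta$ then determine the law of the whole count process (Theorem 4.2). For $d=1$ and known strictly monotone $\kappa$, we deduce a strongly consistent estimator on compact classes (Theorem 4.3). We do not obtain rates of convergence.

# Chapter 1. The Model and the Count Process

## 1.1 Basic Assumptions and Notations

Let $E=\mathbb R^d$, $a=\sigma\sigma^\top$ and $L=\frac12\sum a_{ij}\partial_i\partial_j+b\cdot\nabla$.

**Assumption 1.1 (Particle Motion).** *The coefficients $b$ and $\sigma$ are bounded and Lipschitz, and $a$ is uniformly positive definite. If $d=1$, then $\sigma>0$. If $d\ge2$, then $a$ is $C^\infty$.* ◊

**Assumption 1.2 (Branching and Immigration).** *The functions $\kappa$ and $p_k$ are bounded and Lipschitz, and $\inf\kappa>0$. We have $p_k\equiv0$ for $k=1$ and for $k>k_0$. The mean $\rho=\sum_kkp_k$ satisfies $\sup\rho<1$. The $k$ children of a particle dying at $x$ are placed according to a symmetric law $Q_k(x;\cdot)$ on $E^k$ that is weakly continuous in $x$. The rate $c$ is positive and $\nu$ is any probability measure.* ◊

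These two assumptions hold throughout. The next one is used only where stated.

**Assumption 1.3 (Local Branching).** *$Q_k(x;\cdot)$ is the point mass at $(x,\dots,x)$, and $p_0(x)<1$ for every $x$.* ◊

Put $r_k=\kappa p_k$, so that $\kappa=\sum_kr_k$. For $k\geq2$ and $f_i\in C_b(E)$, let

$$B_k(f_1,\dots,f_k)(x)=r_k(x)\int Q_k(x;dv)\,f_1(v_1)\cdots f_k(v_k),$$

and let $B_0=r_0$.

A *family* consists of one ancestor, born at time $0$, and all its descendants. Its size at time $t$ is $N_t$, with $N_t=0$ for $t<0$. We write $\mathbf P_x$ or $\mathbf P_\nu$ according to the initial position or law of the ancestor. The *family tree* is the genealogical tree, with siblings in uniformly random order and each individual marked by its lifetime. It carries no positions.

The stationary BDI superposes independent $\mathbf P_\nu$-families started at the points of a Poisson process of rate $c$ on $\mathbb R$. Its *count process* is $(\ell_t)_{t\in\mathbb R}$.

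We will compare a model $\theta$ with a second model $\tilde\theta$ on $\tilde E=\mathbb R^{\tilde d}$. It is convenient to regard both as one branching mechanism on the disjoint union $\hat E=E\sqcup\tilde E$, with two initial laws $\nu$ and $\tilde\nu$. All functions and operators are then defined componentwise on $\hat E$.

## 1.2 Properties of the Motion and of Families

Let $S_t$ be the semigroup of $X$, and let $P_t$ be the semigroup of $X$ killed at rate $\kappa$. Let $\operatorname{dist}$ be the Riemannian distance of the metric $a^{-1}$, set to $\infty$ between the components of $\hat E$. Closed balls are compact. For $d=1$, the map $x\mapsto\int_0^xdy/\sigma(y)$ is a $C^{1,1}$ isometry onto the Euclidean line. So each component is isometric to a smooth, complete, simply connected Riemannian manifold.

We use three standard facts.

* **(F1)** The maps $t\mapsto S_t$ and $t\mapsto P_t$ are real-analytic on $(0,\infty)$ in the operator norm of $C_b$ [14, Section 3.1]. For $f\in C_b$, we have $S_tf\to f$ and $P_tf\to f$ boundedly and pointwise as $t\downarrow0$.
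* **(F2)** For $f\in C_b$ and $t>0$, the function $S_tf$ is $C^2$. The transition density is at most $Ce^{\omega t}t^{-d/2}\exp(-|x-y|^2/Ct)$ for some constants $C,\omega$ [7, Chapter 1].
* **(F3)** For open $O$, we have $2t\log S_t\mathbf 1_O(x)\to-\operatorname{dist}(x,O)^2$ as $t\downarrow0$ [18]. By Girsanov's theorem, the bounded drift does not affect this limit.

**Lemma 1.4.** *Let $\gamma=\inf\kappa(1-\rho)>0$. Then $\mathbf P_x(N_t>0)\le e^{-\gamma t}$. The total number $Z$ of members of a family satisfies $\sup_x\mathbf E_xe^{\lambda Z}<\infty$ for some $\lambda>0$.*

**Proof.** The drift of $N$ is at most $-\gamma N$, so $\mathbf E_xN_t\le e^{-\gamma t}$. Let $Z_n$ count the first $n$ generations and put $h_n=\sup_x\mathbf E_xe^{\lambda Z_n}$. As long as $h_n\le2$,

$$h_{n+1}\le e^\lambda\big(1+(\sup\rho)(h_n-1)+C(h_n-1)^2\big).$$

Choose $\epsilon>0$ small and then $\lambda>0$ small. Induction gives $h_n\le1+\epsilon$ for all $n$. □

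# Chapter 2. The Counts Determine the Law of the Pedigree

**Theorem 2.1.** *Two models satisfying Assumptions 1.1 and 1.2, possibly of different dimensions, have count processes with the same law if and only if $c=\tilde c$ and the family tree has the same law under $\mathbf P_\nu$ and $\mathbf P_{\tilde\nu}$.*

The proof has two steps. We first isolate one family, and then separate the particles within it.

## 2.1 Removing the Immigration

**Lemma 2.2.** *The law of the count process determines $c$ and the law of $N$ under $\mathbf P_\nu$.*

**Proof.** The vector $(\ell_{t_1},\dots,\ell_{t_n})$ is compound Poisson with Lévy measure

$$\Pi_{t_1,\dots,t_n}(j)=c\int_{\mathbb R}\mathbf P_\nu(N_{t_1-s}=j_1,\dots,N_{t_n-s}=j_n)\,ds,\qquad j\ne0.\tag{2.1}$$

This measure is finite by Lemma 1.4, and it is determined by the law of the vector. A family that is absent at time $-\epsilon$ and present at time $0$ was founded in $(-\epsilon,0]$. Hence, for $0<t_1<\dots<t_n$, right-continuity gives

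$$\epsilon^{-1}\,\Pi_{-\epsilon,0,t_1,\dots,t_n}(0,1,j_1,\dots,j_n)\longrightarrow c\,\mathbf P_\nu(N_{t_1}=j_1,\dots,N_{t_n}=j_n)$$

as $\epsilon\downarrow0$. The case $n=0$ yields $c$. □

## 2.2 Separating the Particles

**Proposition 2.3.** *Let $\nu,\nu'$ be probability measures on $\hat E$ such that $N$ has the same law under $\mathbf P_\nu$ and $\mathbf P_{\nu'}$. Then there is a linear space $\mathcal W\subset C_b(\hat E)$ with the following properties.*

1. *$\nu(f)=\nu'(f)$ for all $f\in\mathcal W$.*
2. *If $f\in C_b(\hat E)$ is a bounded pointwise limit of elements of $\mathcal W$, then $f\in\mathcal W$.*
3. *$r_0\in\mathcal W$, and $P_s\mathcal W\subset\mathcal W$ for all $s>0$.*
4. *$B_k(f_1,\dots,f_k)\in\mathcal W$ whenever $k\geq2$ and $f_1,\dots,f_k\in\mathcal W$.*

**Proof.** *Step 1: operators on configurations.* For $f\in C_b(\hat E)$ and a symmetric function $F$ of finite configurations, put

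$$(f\odot F)(\mathbf x)=\sum_if(x_i)\,F(\mathbf x\setminus x_i).$$

Let $\mathbf 1_\delta$ be the indicator of the void configuration. Let $\mathcal F$ be the linear span of the functions $f_1\odot\dots\odot f_n\odot\mathbf 1_\delta$, $n\ge0$. We omit the last factor. These products are symmetric in the $f_i$. Define

$$T_tF(\mathbf x)=\mathbf E_{\mathbf x}\big(F(\eta_t);\ \text{no death in }[0,t]\big),$$

$$J_kF(\mathbf x)=\sum_ir_k(x_i)\int Q_k(x_i;dv)\,F(\mathbf x\setminus x_i,\,v),$$

where immigration is switched off and $v$ is void if $k=0$. Both operators preserve $\mathcal F$, because

$$T_t(f_1\odot\dots\odot f_n)=P_tf_1\odot\dots\odot P_tf_n,\tag{2.2}$$

$$J_k(f_1\odot\dots\odot f_n)=k!\sum_{|I|=k}B_k(f_i:i\in I)\odot\bigodot_{j\notin I}f_j.\tag{2.3}$$

In particular, $J_0F=r_0\odot F$.

A *word* is a finite, possibly empty, product of operators $T_t$ and $J_k$. Let $\langle F\rangle$ be the integral of $F$ over one-particle configurations with respect to $\nu-\nu'$. For each word $W$, the functional $F\mapsto\langle WF\rangle$ is integration against a finite signed measure.

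*Step 2: what the law of $N$ says.* Since $p_1\equiv0$, a death with $k$ children is visible as a jump of $N$ of size $k-1$. Under $\mathbf P_x$, the function

$$\big(T_{s_1}J_{k_1}\cdots T_{s_n}J_{k_n}\mathbf 1_\delta\big)(x)$$

is the density of the paths of $N$ that have holding times $s_1,\dots,s_n$, have jumps $k_1-1,\dots,k_n-1$, and end in $0$. Its $\langle\cdot\rangle$-value therefore vanishes for almost all $s\in(0,\infty)^n$. By (F1), it vanishes for all such $s$. Letting coordinates tend to zero one at a time, it vanishes on $[0,\infty)^n$. Thus $\mathbf 1_\delta$ belongs to

$$\mathcal N=\{F\in\mathcal F:\ \langle WF\rangle=0\text{ for every word }W\}.$$

By definition, $\mathcal N$ is a linear space invariant under all $T_t$ and $J_k$. Write $m_fF=f\odot F$ and define

$$\mathcal W=\{f\in C_b(\hat E):\ m_f\,\mathcal N\subset\mathcal N\}.$$

Property 1 follows from $m_f\mathbf 1_\delta\in\mathcal N$. Property 2 follows by dominated convergence. Since $m_{r_0}=J_0$, we have $r_0\in\mathcal W$.

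*Step 3: moving one particle.* Let $f\in\mathcal W$, $F\in\mathcal N$, $s>0$, and let $W$ be a word. For $t\ge s$, equation (2.2) gives

$$P_sf\odot T_tF=T_s\,m_f\,T_{t-s}F\in\mathcal N .$$

Hence $g(t)=\langle W(P_sf\odot T_tF)\rangle$ vanishes for $t\ge s$. Now $g$ is a finite sum of bounded multilinear forms evaluated at functions $P_tf_i$. By (F1), it is analytic on $(0,\infty)$ and continuous at $0$. So $g(0)=0$, which says that $P_sf\odot F\in\mathcal N$. This proves property 3.

*Step 4: joining particles.* Apply (2.3) to $f\odot F$. The subsets $I$ that avoid the factor $f$ contribute exactly $m_fJ_kF$. Thus the commutator $[J_k,m_f]$ is given by (2.3) with one argument of $B_k$ fixed to be $f$. Repeating this $k$ times gives

$$[\cdots[[J_k,m_{f_1}],m_{f_2}],\dots,m_{f_k}]=k!\;m_{B_k(f_1,\dots,f_k)}.$$

If all $f_i$ lie in $\mathcal W$, the left-hand side preserves $\mathcal N$. This proves property 4. □

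**Proof (of Theorem 2.1).** Sufficiency is clear from (2.1). For necessity, Lemma 2.2 gives $c=\tilde c$ and allows us to apply Proposition 2.3 to $\nu,\tilde\nu$.

Let $\tau$ be a finite ordered tree with lifetimes, whose root lives for a time $s$ and carries the subtrees $\tau_1,\dots,\tau_k$. Define recursively

$$\varphi_\tau=P_sB_k(\varphi_{\tau_1},\dots,\varphi_{\tau_k}),\tag{2.4}$$

so that $\varphi_\tau=P_sr_0$ if $k=0$. By the branching property, $\tau\mapsto\nu(\varphi_\tau)$ is the density of the family tree with respect to Lebesgue measure on the lifetimes. The tree is almost surely finite by Lemma 1.4. Every $\varphi_\tau$ lies in $\mathcal W$, so $\nu(\varphi_\tau)=\tilde\nu(\varphi_\tau)$. □

**Remark 2.4.** In an observed path, time passes for all living particles together. Step 3 uses analyticity to let it pass for one particle only. ◊

# Chapter 3. Identification of the Coefficients

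In Sections 3.1 and 3.2, all models satisfy Assumption 1.3.

## 3.1 The Identification Theorem

**Definition 3.1 (Isomorphism).** *An isomorphism from $\theta$ to $\tilde\theta$ is a $C^2$ diffeomorphism $\Phi:E\to\tilde E$ such that*

$$\tilde a\circ\Phi=D\Phi\,a\,D\Phi^\top,\qquad\tilde b\circ\Phi=L\Phi,\qquad\tilde\kappa\circ\Phi=\kappa,\qquad\tilde p_k\circ\Phi=p_k\ \text{ for all }k.$$

*A symmetry of a model is an isomorphism from the model to itself.* ◊

By Itô's formula, an isomorphism maps a $\theta$-family started at $x$ to a $\tilde\theta$-family started at $\Phi(x)$.

**Definition 3.2 (Non-Degeneracy).** *For $x,y\in\hat E$, write $x\sim y$ if $N$ has the same law under $\mathbf P_x$ and $\mathbf P_y$. The model $\theta$ is non-degenerate if $E$ contains a non-empty open set in which no two distinct points are equivalent.* ◊

The open set may be arbitrarily small. Section 3.2 gives criteria in terms of the coefficients.

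**Theorem 3.3.** *Let $\theta$ and $\tilde\theta$ satisfy Assumptions 1.1–1.3, and let $\theta$ be non-degenerate.*

1. *If the two count processes have the same law, then $\tilde d\ge d$. In particular, the counts determine the dimension among non-degenerate models.*
2. *Let $\tilde d=d$. The count processes have the same law if and only if $c=\tilde c$ and there is an isomorphism $\Phi$ from $\theta$ to $\tilde\theta$ such that*
$$\nu(\Phi^{-1}A)=\tilde\nu(A)$$
*for every Borel set $A\subset\tilde E$ that is invariant under all symmetries of $\tilde\theta$.*

We need three lemmas. Let $\mathcal A$ be the smallest norm-closed subalgebra of $C_b(\hat E)$ that contains $1$ and all $r_k$ and is invariant under all $P_t$ and $S_t$.

**Lemma 3.4.** *If $N$ has the same law under $\mathbf P_\nu$ and $\mathbf P_{\nu'}$, then $\nu=\nu'$ on $\mathcal A$. Moreover, $x\sim y$ if and only if $f(x)=f(y)$ for all $f\in\mathcal A$.*

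**Proof.** We show that the space $\mathcal W$ of Proposition 2.3 contains $\mathcal A$. It is norm-closed by property 2. Put $q_0=0$ and

$$q_{n+1}=\int_0^\infty P_t\Big(\sum_kr_kq_n^k\Big)\,dt .$$

Then $q_n\in\mathcal W$ by induction. The value $q_n(x)$ is the probability that the family has at most $n$ generations, so $q_n\uparrow1$. Hence $1\in\mathcal W$, and $r_k=B_k(1,\dots,1)\in\mathcal W$.

Let $\beta=\sum_{k\ge2}r_k=\kappa(1-p_0)>0$. For $f,g\in\mathcal W$, local branching gives

$$\beta fg=\sum_{k\ge2}B_k(f,g,1,\dots,1)\in\mathcal W .$$

Taking $g=1$ shows that $\beta\mathcal W\subset\mathcal W$. Therefore $\big(1-(1-\beta/\|\beta\|_\infty)^n\big)fg\in\mathcal W$ for all $n$. These functions converge boundedly and pointwise to $fg$, so $\mathcal W$ is an algebra.

Iterating $S_t=P_t+\int_0^tP_{t-s}\,\kappa\,S_s\,ds$ gives a norm-convergent series in which only the operators $P_s$ and multiplication by $\kappa$ occur. So $S_t\mathcal W\subset\mathcal W$, and $\mathcal A\subset\mathcal W$.

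Applying this to two point masses shows that equivalent points are not separated by $\mathcal A$. The converse holds because the functions (2.4) belong to $\mathcal A$. □

By (F1), $\mathcal A$ is separable. Choose a dense sequence $(f_j)$ in its unit ball and set $\Lambda=(f_j)_j:\hat E\to[-1,1]^{\mathbb N}$. This map is continuous, and its fibres are the equivalence classes. By the Stone–Weierstrass theorem, $g\circ\Lambda\in\mathcal A$ for every continuous $g$. Since $\mathcal A$ is an $S_t$-invariant algebra, the Markov property gives:

$$\text{the law of the process }\Lambda(X)\text{ depends only on the class of }X_0.\tag{3.1}$$

By Lusin's separation theorem, every Borel function that is constant on classes is a Borel function of $\Lambda$.

A *submetry* is a map between metric spaces that sends each closed ball onto the closed ball of the same radius about the image of its centre. Let $Y$ be the set of classes, and let $\pi:\hat E\to Y$ be the quotient map.

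**Lemma 3.5.** *Suppose that the count processes have the same law. Then $Y$ carries a metric for which both $\pi|_E$ and $\pi|_{\tilde E}$ are submetries onto $Y$.*

**Proof.** Let $x\sim y$ and let $F$ be a class. Let $O_n$ be the preimage under $\Lambda$ of the open ball of radius $1/n$ about the point $\Lambda(F)$, for a fixed metric on $[-1,1]^{\mathbb N}$. By (3.1), $S_t\mathbf 1_{O_n}(x)=S_t\mathbf 1_{O_n}(y)$. Hence (F3) gives $\operatorname{dist}(x,O_n)=\operatorname{dist}(y,O_n)$, where both sides may be infinite. Closed balls are compact and $\Lambda$ is continuous, so $n\to\infty$ yields

$$\operatorname{dist}(x,F)=\operatorname{dist}(y,F).\tag{3.2}$$

By Lemmas 2.2 and 3.4, $\nu$ and $\tilde\nu$ have the same image under $\Lambda$. Therefore some $x\in E$ is equivalent to some $y\in\tilde E$. For this pair, one side of (3.2) is finite, and hence both are. So every class meets both components.

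Define $d_Y(F',F)=\operatorname{dist}(x,F)$ for any $x\in F'$. By (3.2), this is well defined and equals the distance between the sets $F'$ and $F$. It is symmetric and satisfies the triangle inequality. Distances to classes are attained, since classes are closed. Thus $d_Y$ is a metric and the two restrictions of $\pi$ are submetries. □

**Lemma 3.6.** *Suppose in addition that $\theta$ is non-degenerate. Then $\tilde d\ge d$. If $\tilde d=d$, every class is discrete.*

**Proof.** *Step 1.* Suppose that $\pi$ is injective on an open ball $B(x_0,3\epsilon)$, and let $x,x'\in B(x_0,\epsilon)$. A point of the class of $x'$ nearest to $x$ lies in $B(x_0,3\epsilon)$, so it equals $x'$. Hence $\pi$ maps $B(x_0,\epsilon)$ isometrically onto an open ball $U$ of $Y$.

By non-degeneracy, such a ball exists in $E$. We identify it with $U$. Since $U$ is a Lipschitz image of a subset of $\tilde E$, comparison of Hausdorff dimensions gives $\tilde d\ge d$.

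*Step 2.* Let $\tilde d=d$, and let $M$ be either component. We show that $\pi$ is a local isometry at each $y\in M$ with $p=\pi(y)\in U$.

Choose $R$ smaller than the injectivity radii at $y$ and $p$, and such that the closed $R$-ball about $p$ lies in $U$. For each unit vector $u$ at $p$, the submetry property provides a unit vector $\iota(u)$ at $y$ with $\pi(\exp_yR\iota(u))=\exp_pRu$. Since $\pi$ is $1$-Lipschitz and short minimising geodesics are unique,

$$\pi(\exp_ys\iota(u))=\exp_psu\qquad(0\le s\le R).\tag{3.3}$$

Use the Lipschitz property again and let $s\downarrow0$. This gives $|\iota(u)-\iota(v)|\ge|u-v|$. A map of a compact metric space into itself that does not decrease distances is onto [5, Section 1.6]. Both unit spheres are isometric to $S^{d-1}$, so $\iota$ is onto. By (3.3), $\pi$ is injective on $B(y,R)$. Step 1 now shows that it is isometric near $y$.

*Step 3.* Let $F$ be any class and $h=d_Y(\cdot,F)$. By Rademacher's theorem, $h$ is differentiable at some $p\in U$ with $h(p)>0$. By Step 2, the closed set $M\cap\pi^{-1}(p)$ is discrete, and $\operatorname{dist}(\cdot,F)=h\circ\pi$ is differentiable at each of its points $y$.

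Every shortest geodesic from such a $y$ to $F$ starts in the direction of the negative gradient. So $y$ has exactly one nearest point in $F$, at distance $h(p)$. Conversely, each $z\in F\cap M$ is at distance $h(p)$ from some such $y$, and is then its nearest point. A bounded set contains only finitely many of the points $y$. Hence it contains only finitely many points of $F$. □

We also use the following result, which combines Theorems 1.2 and 2.8 of Lange [13] (the latter is due to Thurston).

> Let $M$ be a complete, simply connected Riemannian manifold, and let $\pi:M\to Y$ be a submetry with discrete fibres. Then $Y$ is a Riemannian orbifold and $\pi$ is its universal orbifold covering. The group of deck isometries acts transitively on each fibre.

**Proof (of Theorem 3.3).** Part 1 is contained in Lemma 3.6. The condition in part 2 is sufficient by (2.1), because $x\mapsto\mathbf P_x(N\in\cdot)$ is invariant under isomorphisms and symmetries.

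Now suppose that $\tilde d=d$ and that the count laws agree. Then $c=\tilde c$ by Lemma 2.2. By Lemmas 3.5 and 3.6, both $E$ and $\tilde E$ are universal coverings of the same Riemannian orbifold $Y$. Hence there is an isometry $\Phi:E\to\tilde E$ with $\pi\circ\Phi=\pi$.

We check that $\Phi$ is an isomorphism. It is smooth if $d\ge2$, and of class $C^{1,1}$ if $d=1$. Being an isometry, it satisfies $\tilde a\circ\Phi=D\Phi\,a\,D\Phi^\top$. Since $r_k\in\mathcal A$, we have $\tilde r_k\circ\Phi=r_k$, which gives the conditions on $\kappa$ and $p_k$.

It remains to treat the drift. The points fixed by a non-trivial deck isometry form a Lebesgue null set. Around any other point $x$ there is a ball $B$ that $\pi$ maps isometrically onto a ball of $Y$, and the same is then true of $\Phi(B)$. Start $X$ at $x$ and $\tilde X$ at $\Phi(x)$. By (3.1), the processes $\pi(X)$ and $\pi(\tilde X)$ have the same law. Consequently $\Phi(X)$ and $\tilde X$, both stopped on leaving $\Phi(B)$, have the same law.

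Itô's formula applies to $\Phi$, also in the one-dimensional $C^{1,1}$ case. Comparing finite variation parts gives $L\Phi=\tilde b\circ\Phi$ almost everywhere on $B$, and hence almost everywhere on $E$. For $d=1$, this identity shows that $\Phi''$ has a continuous version. Thus $\Phi$ is an isomorphism.

The same argument shows that every deck isometry of $\tilde E$ is a symmetry of $\tilde\theta$. Conversely, symmetries preserve classes. So the classes in $\tilde E$ are exactly the orbits of the symmetry group. If $A\subset\tilde E$ is an invariant Borel set, then $\Phi^{-1}A\cup A$ is a union of classes. Since $\nu$ and $\tilde\nu$ have the same image under $\Lambda$, we obtain $\nu(\Phi^{-1}A)=\tilde\nu(A)$. □

## 3.2 Criteria for Non-Degeneracy

In the dimension considered in [3], the answer is complete.

**Corollary 3.7.** *Let $d=\tilde d=1$, and grant Assumptions 1.1–1.3 for both models.*

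1. *If $\kappa$ and all $p_k$ are constant, the law of the counts does not depend on $b$, $\sigma$ or $\nu$.*
2. *Otherwise $\theta$ is non-degenerate. Equality of the count laws then implies that, for some $C^2$ diffeomorphism $\Phi$ of $\mathbb R$,*
$$\tilde\sigma\circ\Phi=|\Phi'|\,\sigma,\qquad\tilde b\circ\Phi=b\Phi'+\tfrac12\sigma^2\Phi'',\qquad\tilde\kappa\circ\Phi=\kappa,\qquad\tilde p_k\circ\Phi=p_k .$$
3. *If $\tilde\kappa=\kappa$ is strictly monotone, equality of the count laws implies $\tilde\theta=\theta$.*

**Proof.** Part 1 is clear. In part 2, some $r_k$ is not constant. For small $t$, the function $S_tr_k\in\mathcal A$ is then not constant. It is $C^1$ by (F2), so it is injective on some interval. Lemma 3.4 gives non-degeneracy, and Theorem 3.3 applies. In part 3, $\kappa\circ\Phi=\kappa$ forces $\Phi$ to be the identity. For the same reason there is no non-trivial symmetry, so $\nu=\tilde\nu$. □

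**Proposition 3.8.** *Grant Assumptions 1.1–1.3, and let $a,b,\kappa$ belong to $C_b^\infty$.*

1. *Suppose that $\kappa$ has a critical point $x_0$ at which $a(x_0)\,\nabla^2\kappa(x_0)$ has $d$ distinct non-zero eigenvalues. Then $\theta$ is non-degenerate.*
2. *For fixed $a$, $b$ and $(p_k)$, the model is non-degenerate for all $\kappa$ in an open dense subset of $\{\kappa\in C_b^\infty:\inf\kappa>0\}$.*

**Proof.** Let $f,g\in C_b^\infty$ be constant on classes. By (3.1), so is $Lf=\lim_{t\downarrow0}(S_tf-f)/t$. Hence so is $\nabla f\cdot a\nabla g=L(fg)-fLg-gLf$. By the inverse function theorem, it suffices to find $d$ such functions whose gradients are independent at one point.

1. Choose affine coordinates with $x_0=0$, $a(0)=I$ and $\nabla^2\kappa(0)=\operatorname{diag}(\lambda_i)$. Put $f_1=\kappa$ and $f_{j+1}=\nabla\kappa\cdot a\nabla f_j$. By induction,
$$\partial_if_j(x)=2^{j-1}\lambda_i^jx_i+O(|x|^2).$$
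At $x=s(1,\dots,1)$, the Jacobian determinant of $(f_1,\dots,f_d)$ is a non-zero multiple of $s^d\det(\lambda_i^j)$, plus $O(s^{d+1})$. By Vandermonde's formula, it is non-zero for small $s\neq0$.

2. The vector $\nabla L^j\kappa(0)$ equals $\nabla\big(\frac12\sum a_{il}(0)\partial_i\partial_l\big)^j\kappa(0)$ plus terms involving derivatives of order at most $2j$. By this triangular structure, the continuous linear map $\kappa\mapsto(\nabla L^j\kappa(0))_{0\le j<d}$ is onto the $d\times d$ matrices. The preimage of the invertible matrices is open and dense. □

## 3.3 The Role of Local Branching

Neither half of Assumption 1.3 can simply be dropped. In both examples $d=1$, $b=0$, $\sigma=1$, and the two models have the same immigration rate.

**Example 3.9 (No Branching).** Let $p_0\equiv1$, $\kappa=2-\operatorname{sech}^2$, and let $\nu$ have density proportional to $\operatorname{sech}$. Since $(L-\kappa)\operatorname{sech}=-\frac32\operatorname{sech}$, the lifetime of an immigrant is exponential with rate $\frac32$. The counts therefore have the same law as for $\tilde\kappa\equiv\frac32$, although $\kappa$ is not constant. ◊

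**Example 3.10 (Scattered Offspring).** Let $\kappa=\tilde\kappa\equiv1$, allow zero or two children, and put $p(x)=\frac14+\frac18\cos x$.

In the first model, $p_2=p$ and $\nu=\mathcal N(0,2)$. The children of a particle dying at $y$ are placed independently according to $\mathcal N(y,2)$.

In the second model, $\tilde\nu=\mathcal N(0,1)$. A particle dying at $x$ draws $\xi\sim\mathcal N(0,1)$ and has two children with probability $p(x+\xi)$. They are placed independently according to $\mathcal N(x+\xi,1)$. Thus $\tilde p_2(x)=\frac14+\frac18e^{-1/2}\cos x$.

Since the death rate is constant, each particle of the second model may draw its $\xi$ at birth. Shifting its whole path by $\xi$ produces the first model. So the counts have the same law. However, $p_2$ and $\tilde p_2$ have different ranges, and no isomorphism exists. Both offspring laws have smooth densities with Gaussian bounds, of the kind assumed in [3] and [8]. ◊

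# Chapter 4. Counts Observed at a Fixed Step

## 4.1 No Information Is Lost for Reversible Motions

By right-continuity, the laws of $(\ell_{i\Delta})_i$ along a sequence $\Delta\to0$ determine the law of the count process. Under the following assumption, a single step is enough.

**Assumption 4.1 (Reversibility).** *There is a bounded Lipschitz function $V$ such that $Lf=\frac12e^{-V}\operatorname{div}(e^Va\nabla f)$.* ◊

For $d=1$, this says that $x\mapsto\int_0^xb/\sigma^2$ is bounded. It holds, for instance, if $b$ is integrable.

**Theorem 4.2.** *Let two models satisfy Assumptions 1.1–1.3 and 4.1, and let $\Delta>0$. If the sequences $(\ell_{i\Delta})_{i\ge0}$ have the same law, then so do the count processes. For such models, Theorem 3.3 and Corollary 3.7 therefore hold with these sequences in place of the count processes.*

**Proof.** *Step 1: complex times.* Let $M_t$ be the semigroup generated by $L-\kappa(1-\rho)$. It is self-adjoint on $L^2(e^Vdx)$, satisfies $\|M_t\|_{\infty\to\infty}\le e^{-\gamma t}$, and is dominated by $S_t$. By (F2), the kernel of $e^{-\omega t}M_t$ has a Gaussian upper bound for all $t>0$.

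For self-adjoint semigroups, such a bound extends to $\operatorname{Re}z>0$ in the form

$$C(\operatorname{Re}z)^{-d/2}\exp\big(-|x-y|^2\operatorname{Re}(1/z)/C\big),$$

see [6, Section 3.4] and [16, Chapter 7]. Integrating in $y$, we find that $M_z$ is holomorphic on $C_b$ for $\operatorname{Re}z>0$, with

$$\|M_z\|_{\infty\to\infty}\le Ce^{\omega\operatorname{Re}z}(\cos\arg z)^{-d}.\tag{4.1}$$

Call a scalar or $C_b$-valued function on $(0,\infty)$ *tame* if it extends holomorphically to $\operatorname{Re}z>0$ with a bound

$$Ce^{C\operatorname{Re}z}\Big(\frac{1+|z|}{\cos\arg z}\Big)^{C}$$

for some integer $C$. Sums, products and images under bounded multilinear maps of tame functions are tame. If $g$ is tame, so are $\int_0^zg(u)\,du$ and $\int_0^zM_{z-u}g(u)\,du$. To see this, integrate along the segment from $0$ to $z$, on which $\arg u=\arg(z-u)=\arg z$, and use (4.1).

A scalar tame function $g$ vanishing at $\Delta,2\Delta,\dots$ is identically zero. Indeed, $e^{-Cz}z^{-2C}g(z)$ is bounded on $\operatorname{Re}z\ge\Delta/2$, and these zeros violate the Blaschke condition for that half-plane.

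*Step 2: generating functions.* For small $w\in C_b$, let $U_tw(x)=\mathbf E_x\prod_i(1+w(x_i))-1$, where the product runs over the members of the family alive at time $t$. The backward equation of the branching process reads

$$U_tw=M_tw+\int_0^tM_{t-s}\sum_{k=2}^{k_0}\beta_k\,(U_sw)^k\,ds,\qquad\beta_k=\sum_j\binom jk r_j.\tag{4.2}$$

Fix $t_0<\dots<t_n$ with gaps $s_j=t_j-t_{j-1}$. For small complex $\xi_0,\dots,\xi_n$, define

$$w_n=\xi_n,\qquad w_{j-1}=(1+\xi_{j-1})(1+U_{s_j}w_j)-1 .$$

Sorting the families by their immigration times gives

$$\Psi(\xi):=\log\mathbf E\prod_{j=0}^n(1+\xi_j)^{\ell_{t_j}}=c\sum_{j=1}^n\int_0^{s_j}\nu(U_uw_j)\,du+c\int_0^\infty\nu(U_uw_0)\,du.\tag{4.3}$$

By Lemma 1.4 and the Cauchy–Schwarz inequality, the integrands are holomorphic near $\xi=0$, and the last one decays exponentially in $u$, uniformly there. So the Taylor coefficients of $\Psi$ at $0$ determine the law of $(\ell_{t_0},\dots,\ell_{t_n})$.

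*Step 3: each coefficient is tame in each gap.* Let $w$ be a power series in $\xi$ with coefficients in $C_b$ and no constant term. The sum in (4.2) starts at $k=2$, so (4.2) determines the coefficients of $U_tw$ recursively in their total degree. Induction on the degree gives two facts. First, each coefficient of $U_tw$ is tame in $t$. Secondly, for real $t$ it is a finite sum of multilinear expressions in the coefficients of $w$, each of norm at most $Ce^{-\gamma t}$.

Now fix all gaps except $s_j$. The series $w_j$ does not depend on $s_j$, so the coefficients of $U_{s_j}w_j$ and of $\int_0^{s_j}\nu(U_uw_j)\,du$ are tame in $s_j$. All other dependence on $s_j$ in (4.3) arises by applying bounded multilinear maps to the former. Hence every Taylor coefficient of $\Psi$ is tame in $s_j$.

*Step 4.* The difference of corresponding coefficients of the two models vanishes when all gaps lie in $\Delta\mathbb N$. By Step 1, it vanishes for all $s_1>0$ when the other gaps lie in $\Delta\mathbb N$. Repeating this for $s_2,\dots,s_n$ shows that it vanishes for all gaps. Thus all finite-dimensional distributions agree. □

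## 4.2 Construction and Consistency of an Estimator

Let $d=1$. Fix $\Delta>0$, $k_0$, a constant $C$, and a known strictly monotone $\kappa$ as in Assumption 1.2. Let $\Theta$ be the set of models satisfying Assumptions 1.1–1.3, with this $\kappa$ and $k_0$, such that:

* $b$, $\sigma$ and all $p_k$ have Lipschitz constant at most $C$;
* $|b|\le C$, $C^{-1}\le\sigma\le C$ and $\sup_x|\int_0^xb/\sigma^2|\le C$;
* $p_0\le1-C^{-1}$ and $\rho\le1-C^{-1}$;
* $C^{-1}\le c\le C$, and $\nu$ is supported in $[-C,C]$.

Give $\Theta$ the topology of locally uniform convergence of the functions, convergence of $c$, and weak convergence of $\nu$. It is then compact and metrisable.

Enumerate all finite strings of non-negative integers as $A_1,A_2,\dots$. Let $\mathsf p_\theta(A)$ be the probability that $(\ell_{i\Delta})_{i\ge0}$ begins with $A$. Let $\hat{\mathsf p}_n(A)$ be the number of occurrences of $A$ as a block in $\ell_0,\dots,\ell_{(n-1)\Delta}$, divided by $n$. Define $\hat\theta_n$ as a measurable minimiser over $\Theta$ of

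$$D_n(\theta)=\sum_{j\ge1}2^{-j}\,\big|\mathsf p_\theta(A_j)-\hat{\mathsf p}_n(A_j)\big| ,$$

and let $\hat\sigma_n$ be its diffusion coefficient.

**Theorem 4.3.** *If the true model $\theta_0$ belongs to $\Theta$, then $\hat\theta_n\to\theta_0$ almost surely. In particular, $\hat\sigma_n^2\to\sigma_0^2$ almost surely, uniformly on compact sets.*

**Proof.** We first show that $\theta\mapsto\mathsf p_\theta(A)$ is continuous, which also ensures that a measurable minimiser exists. Let $\theta_n\to\theta$. By the stability of stochastic differential equations with Lipschitz coefficients, $P_t^{\theta_n}f_n\to P_t^\theta f$ locally uniformly whenever $f_n\to f$ boundedly and locally uniformly in $C_b$. By (2.4), the densities of the family trees converge pointwise. By Scheffé's lemma, their laws converge in total variation. The constant $\gamma$ of Lemma 1.4 is bounded below on $\Theta$, so the Lévy measures (2.1) converge in total variation too. This proves continuity.

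The sequence $(\ell_{i\Delta})$ is a shift-equivariant function of a stationary marked Poisson process, so it is ergodic. Hence, almost surely, $D_n$ converges uniformly on $\Theta$ to the continuous function

$$D(\theta)=\sum_j2^{-j}\,|\mathsf p_\theta(A_j)-\mathsf p_{\theta_0}(A_j)| .$$

By Theorem 4.2 and part 3 of Corollary 3.7, $D$ vanishes only at $\theta_0$. Since $\Theta$ is compact, $\hat\theta_n\to\theta_0$. □

**Remark 4.4.** The estimator uses no positions and no limit $\Delta\to0$. Unlike those of [3] and [9], it needs a long observation period at fixed $\Delta$, and it comes with no rate. Step 3 of Proposition 2.3 and Theorem 4.2 both rest on analytic continuation, so we expect the rate to be slow. We also leave open whether Theorem 4.2 holds without Assumption 4.1. ◊

# Bibliography

[1] ASSAAD, O. J. (2026): Reconstruction of heat geometry from a scalar process. arXiv:2609.27967.

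[2] BALDASSARRI, S.; MANDJES, M.; WANG, J. (2026): Parameter inference for partially observed branching processes. arXiv:2607.08157.

[3] BERG, T. (2015): Non-Parametric Estimation of the Diffusion Coefficient of a Branching Diffusion with Immigration. Dissertation, Universität Mainz.

[4] BRANDT, C. (2005): Partial reconstruction of the trajectories of a discretely observed branching diffusion with immigration and an application to inference. Dissertation, Universität Mainz.

[5] BURAGO, D.; BURAGO, Y.; IVANOV, S. (2001): A Course in Metric Geometry. American Mathematical Society.

[6] DAVIES, E. B. (1989): Heat Kernels and Spectral Theory. Cambridge University Press.

[7] FRIEDMAN, A. (1964): Partial Differential Equations of Parabolic Type. Prentice-Hall.

[8] HAMMER, M. (2012): Ergodicity and Regularity of Invariant Measure for Branching Markov Processes with Immigration. Dissertation, Universität Mainz.

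[9] HAMMER, M.; HÖPFNER, R.; BERG, T. (2019): Ergodic branching diffusions with immigration: properties of invariant occupation measure, identification of particles under high-frequency observation, and estimation of the diffusion coefficient at nonparametric rates. arXiv:1905.02656.

[10] HAUTPHENNE, S.; FACKRELL, M. (2014): An EM algorithm for the model fitting of Markovian binary trees. Comput. Statist. Data Anal. 70: 19–34.

[11] HLADKÝ, J.; HNG, E. K.; LIMBACH, A. M. (2024): Graphon branching processes and fractional isomorphism. Preprint.

[12] HÖPFNER, R.; HOFFMANN, M.; LÖCHERBACH, E. (2002): Non-parametric estimation of the death rate in branching diffusions. Scand. J. Statist. 29: 665–692.

[13] LANGE, C. (2020): Orbifolds from a metric viewpoint. Geom. Dedicata 209: 43–57. Theorem numbers as in arXiv:1801.03472.

[14] LUNARDI, A. (1995): Analytic Semigroups and Optimal Regularity in Parabolic Problems. Birkhäuser.

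[15] MENDES, R. A. E.; RADESCHI, M. (2020): Laplacian algebras, manifold submetries, and the inverse invariant theory problem. Geom. Funct. Anal. 30: 536–573.

[16] OUHABAZ, E. M. (2005): Analysis of Heat Equations on Domains. Princeton University Press.

[17] SUSSMANN, H. J. (1977): Existence and uniqueness of minimal realizations of nonlinear systems. Math. Systems Theory 10: 263–284.

[18] VARADHAN, S. R. S. (1967): Diffusion processes in a small time interval. Comm. Pure Appl. Math. 20: 659–685.
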